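# A Short Proof of Mosco Convergence for Wavelet Discretizations of Bound Constraints on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pointwise bounds on a function can be discretized by bounding its coefficients in a nonnegative generator basis of a wavelet system. Dahlke and Surowiec showed that the resulting sets converge in the sense of Mosco in two settings on a bounded interval: for Haar generators in $L^2$ with square-integrable bounds, and for linear B-splines in $H^s$, $1/2<s<3/2$, with distinct constant bounds and a grid containing the endpoints. We give short, self-contained proofs of both theorems. The main simplification concerns the second, whose original proof rests on the stability of nodal interpolation and a Jackson inequality in fractional norms. Our proof needs no interpolation operator and no approximation estimate. The dyadic translates of a single hat function span a dense subspace, and an unconstrained approximation becomes feasible after division by a scalar.

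Keywords: Wavelets, Bound Constraints, Mosco Convergence, Fractional Sobolev Spaces, B-Splines
AMS MSC: 65T60, 65K15, 49J53, 41A29, 46E35

## 1 Introduction

Obstacle problems and control problems with box constraints are posed over sets defined by pointwise inequalities. Such inequalities are awkward to express in a wavelet basis, whose elements change sign. Dahlke and Surowiec [4] therefore impose them on the coefficients in the generator basis. Their main results, Theorems 6 and 15 of [4], state that the discrete sets converge in the sense of Mosco [11]. The first concerns Haar generators in $L^2(\Omega)$, and the second concerns linear B-splines in $H^s(\Omega)$.

The difficulty lies in the second result. As an example, let $1/2<s<3/2$ and

$$C=\{v\in H^s(0,1)\mid -1\le v\le 1\}.$$

Every $u\in C$ must be approximated in the $H^s$-norm by linear splines that obey the same bounds. The nodal interpolant $L_ju$ on the grid of width $2^{-j}$ obeys them, but its convergence is not obvious. In [4, Lemma 9] it is deduced from the density of $H^t$ in $H^s$ and the two estimates

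$$\|v-L_jv\|_{H^s}\lesssim\|v\|_{H^s},\qquad \|v-L_jv\|_{H^s}\lesssim 2^{-j(t-s)}\|v\|_{H^t}\quad(s<t\le2), \tag{1.1}$$

which are quoted from [1].

The finite element literature offers two related routes. One shows that smooth feasible functions are dense in the feasible set and then estimates their interpolation error, see [6, 7] and [10, Section 4.1]. The other establishes the stability of a positivity-preserving interpolant in fractional norms, as in [2, Proposition 17]. Both again require estimates for an approximation operator.

Our aim is to dispense with such estimates. Let $v_j$ be the best unconstrained spline approximation of $u$ in $H^s$ and put

$$u_j:=\frac{v_j}{\max\{1,\|v_j\|_\infty\}}. \tag{1.2}$$

This spline is feasible, and it converges to $u$ provided that $v_j$ does. Thus we only need the splines to be dense. For this it is enough that they include all dyadic translates of one hat function, whose Fourier transform is nonzero almost everywhere.

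Both ideas have a history. The density argument is that of Wiener's $L^2$-theorem on translates [12]. De Boor, DeVore, and Ron [3] used translation invariance in this way to study the union of a multiresolution analysis in $L^2$. It is classical that a convex set with an interior point meets a dense subspace densely. Rescaling an approximation to restore its bounds appears in Després [5] and in Kirby and Shapero [8, Theorem 2], who pass to derivative estimates by an inverse inequality. A similar scaling yields Mosco convergence under perturbation of the bounds in [10, Proposition 2.3]. Our contribution is the observation that these ideas together replace all of the approximation theory behind [4, Theorem 15]. The Haar theorem is already elementary, and there we only shorten the argument of [4].

Section 2 fixes the notation. Sections 3 and 4 prove the two theorems, and Section 4 also records some consequences of the method. Section 5 contains closing comments.

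## 2 Notation and Preliminary Results

Throughout, $\Omega\subset\mathbb R$ is a bounded open interval, $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\Omega)$, and $\|\cdot\|_\infty$ is the supremum norm on $\Omega$. Inequalities between functions hold almost everywhere.

### 2.1 Sobolev Spaces and the Hat Function

Write $\widehat f(\omega)=\int_{\mathbb R}f(x)e^{-i\omega x}\,\mathrm dx$. For $s\ge0$, the Hilbert space $H^s(\mathbb R)$ of real-valued functions has the inner product

$$(f,g)_s:=\int_{\mathbb R}(1+\omega^2)^s\,\widehat f(\omega)\,\overline{\widehat g(\omega)}\,\mathrm d\omega .$$

The Hilbert space $H^s(\Omega)$ consists of the restrictions of these functions to $\Omega$, with the quotient norm. This is the usual Sobolev–Slobodeckij space, with an equivalent norm [9, Chapter 3]. Mosco convergence does not depend on the choice among equivalent norms.

If $s>1/2$, then $(1+\omega^2)^{-s}$ is integrable, so the Cauchy–Schwarz inequality gives $\|\widehat f\|_{L^1}\lesssim\|f\|_{H^s(\mathbb R)}$. By Fourier inversion, the elements of $H^s(\Omega)$ are continuous on $\overline\Omega$, and there is a constant $\kappa$ with

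$$\|v\|_\infty\le\kappa\|v\|_{H^s(\Omega)}. \tag{2.1}$$

The hat function $N(x):=\max\{0,1-|x|\}$ satisfies

$$\widehat N(\omega)=\Big(\frac{\sin(\omega/2)}{\omega/2}\Big)^2. \tag{2.2}$$

Hence $\widehat N\ne0$ almost everywhere, and $N\in H^s(\mathbb R)$ for $s<3/2$.

### 2.2 Set-Convergence

**Definition 1.** Let $C_j$ and $C$ be nonempty, closed, convex subsets of a Hilbert space. We say that $C_j$ converges to $C$ in the sense of Mosco if:

- **(M1)** each $u\in C$ is the strong limit of a sequence $u_j\in C_j$;
- **(M2)** whenever $j_\ell\to\infty$, $u_\ell\in C_{j_\ell}$, and $u_\ell\rightharpoonup u$, we have $u\in C$.

Finitely many initial indices may be disregarded. For (M2) we will use that closed convex sets are weakly closed.

## 3 Bilateral Constraints in $L^2(\Omega)$

Let $\varphi_{j,k}:=2^{j/2}\chi_{(0,1)}(2^j\cdot-k)$, and let $\Lambda_j$ be the set of $k\in\mathbb Z$ for which the cell $2^{-j}(k,k+1)$ lies in $\Omega$. In this section $V_j$ denotes the span of $\{\varphi_{j,k}\}_{k\in\Lambda_j}$. Given $\xi_0,\xi_1\in L^2(\Omega)$ with $\xi_0\le\xi_1$, set

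$$C:=\{v\in L^2(\Omega)\mid\xi_0\le v\le\xi_1\},$$

$$C_j:=\Big\{\sum_{k\in\Lambda_j}c_{j,k}\varphi_{j,k}\ \Big|\ \langle\xi_0,\varphi_{j,k}\rangle\le c_{j,k}\le\langle\xi_1,\varphi_{j,k}\rangle\ \text{ for all }k\in\Lambda_j\Big\}.$$

The orthogonal projection onto $V_j$ is $P_jf=\sum_k\langle f,\varphi_{j,k}\rangle\varphi_{j,k}$. Since the $\varphi_{j,k}$ are nonnegative and live on disjoint cells, $P_j$ preserves order and

$$C_j=\{v\in V_j\mid P_j\xi_0\le v\le P_j\xi_1\}. \tag{3.1}$$

Moreover, $P_jf\to f$ for every $f\in L^2(\Omega)$. Indeed, the cells contained in a subinterval of $\Omega$ cover it up to measure $2^{1-j}$. This gives the claim for step functions, which are dense, and $\|P_j\|\le1$.

**Theorem 2** ([4, Theorem 6]). *For $\xi_0\le\xi_1$ in $L^2(\Omega)$, the Haar sets $C_j$ converge to $C$ in the sense of Mosco in $L^2(\Omega)$.*

*Proof.* If $u\in C$, then $P_ju\in C_j$ and $P_ju\to u$, which is (M1). For a sequence as in (M2), the nonnegative functions $u_\ell-P_{j_\ell}\xi_0$ and $P_{j_\ell}\xi_1-u_\ell$ converge weakly to $u-\xi_0$ and $\xi_1-u$. The nonnegative cone is weakly closed, so $u\in C$. $\square$

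**Remark 3.** The a priori bound in [4, Lemma 4] is not needed for Theorem 2. It can also be read off from (3.1): any $v\in C_j$ satisfies $|v|\le|P_j\xi_0|+|P_j\xi_1|$, and so $\|v\|_{L^2}\le\|\xi_0\|_{L^2}+\|\xi_1\|_{L^2}$.

## 4 Bilateral Constraints in $H^s(\Omega)$ with $1/2<s<3/2$

### 4.1 Approximation by Linear B-Splines

Let $1/2<s<3/2$. Suppose that the endpoints of $\Omega$ are dyadic rationals, and consider the scales $j\ge0$ for which they lie in $2^{-j}\mathbb Z$. Put

$$x_{j,k}:=2^{-j}k,\qquad\Lambda_j:=\{k\in\mathbb Z\mid x_{j,k}\in\overline\Omega\},\qquad N_{j,k}:=2^{j/2}N(2^j\cdot-k)|_\Omega .$$

From now on $V_j\subset H^s(\Omega)$ is the span of $\{N_{j,k}\}_{k\in\Lambda_j}$, that is, the space of continuous functions that are affine between consecutive nodes. These spaces are nested and contain the constants. Let $\{\widetilde N_{j,k}\}_{k\in\Lambda_j}\subset L^2(\Omega)$ be any dual system, so that $\langle N_{j,k},\widetilde N_{j,l}\rangle=\delta_{k,l}$. For real numbers $\xi_0<\xi_1$, set

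$$C:=\{v\in H^s(\Omega)\mid\xi_0\le v\le\xi_1\}, \tag{4.1}$$

$$C_j:=\Big\{\sum_{k\in\Lambda_j}c_{j,k}N_{j,k}\ \Big|\ \langle\xi_0,\widetilde N_{j,k}\rangle\le c_{j,k}\le\langle\xi_1,\widetilde N_{j,k}\rangle\ \text{ for all }k\in\Lambda_j\Big\}. \tag{4.2}$$

**Remark 4.** This is the setting of [4, Section 4], with two implicit assumptions spelled out. First, the bound $s<3/2$ appears there in the proof of Lemma 11. It is unavoidable, since a spline with a kink in $\Omega$ does not belong to $H^{3/2}(\Omega)$. Second, [4] uses that the nodes lie in $\overline\Omega$ and that $\sum_k2^{-j/2}N_{j,k}=1$ on $\Omega$, which forces the endpoints to be nodes. Other endpoints are treated in Section 4.2.

We first restate the discrete constraints, as is done in [4].

**Lemma 5.** *We have $C_j=C\cap V_j$.*

*Proof.* The $k$-th coefficient of $v\in V_j$ is $\langle v,\widetilde N_{j,k}\rangle=2^{-j/2}v(x_{j,k})$. This applies in particular to the constants $\xi_0$ and $\xi_1$. Thus (4.2) says that $\xi_0\le v\le\xi_1$ at the nodes, and $v$ is affine between them. $\square$

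The next lemma takes the place of (1.1).

**Lemma 6.** *The space $\bigcup_jV_j$ is dense in $H^s(\Omega)$.*

*Proof.* If $a\in2^{-j}\mathbb Z$, then the kinks of $N(\cdot-a)$ lie in $2^{-j}\mathbb Z$, so its restriction to $\Omega$ belongs to $V_j$. Restriction maps $H^s(\mathbb R)$ continuously onto $H^s(\Omega)$. It therefore suffices to show that any $g\in H^s(\mathbb R)$ orthogonal to all dyadic translates of $N$ is zero.

The function $F:=(1+\omega^2)^s\,\widehat N\,\overline{\widehat g}$ is integrable by the Cauchy–Schwarz inequality, and

$$\widehat F(a)=\big(N(\cdot-a),g\big)_s=0\qquad\text{for every dyadic rational }a .$$

Being continuous, $\widehat F$ vanishes identically. Hence $F=0$, and (2.2) gives $g=0$. $\square$

This leads to the main result.

**Theorem 7** ([4, Theorem 15]). *Let $1/2<s<3/2$, let $\Omega$ have dyadic endpoints, and let $\xi_0<\xi_1$ be constants. Then the sets (4.2) converge to (4.1) in the sense of Mosco in $H^s(\Omega)$.*

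*Proof.* By Lemma 5, every $C_j$ lies in the closed convex set $C$. This gives (M2).

For (M1) we may assume that $\xi_0=-1$ and $\xi_1=1$, since an affine change of the function values preserves $V_j$ and strong convergence. Let $u\in C$, and let $v_j$ be its orthogonal projection onto $V_j$ in $H^s(\Omega)$. The spaces are nested, so $v_j\to u$ by Lemma 6. By (2.1),

$$M_j:=\max\{1,\|v_j\|_\infty\}\to\max\{1,\|u\|_\infty\}=1 .$$

Hence $u_j:=v_j/M_j$ belongs to $C\cap V_j=C_j$ and converges to $u$ in $H^s(\Omega)$. $\square$

### 4.2 Remarks and Extensions

The proof is complete at this point, and nothing below is needed for it. We note three further uses of the argument.

First, any rate of unconstrained approximation in $H^s(\Omega)$ carries over to the constrained sets. Norms and distances without a subscript are those of $H^s(\Omega)$.

**Corollary 8.** *Under the assumptions of Theorem 7, put $m:=(\xi_0+\xi_1)/2$ and $r:=(\xi_1-\xi_0)/2$. Then every $u\in C$ satisfies*

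$$\operatorname{dist}(u,C_j)\le\big(1+\kappa r^{-1}\|u-m\|\big)\operatorname{dist}(u,V_j).$$

*Proof.* After replacing $u$ by $(u-m)/r$, we may take $m=0$ and $r=1$. Then $M_j-1\le\kappa\|u-v_j\|$ and $\|v_j\|\le\|u\|$, so

$$\|u-u_j\|\le\|u-v_j\|+(M_j-1)\|v_j\|\le(1+\kappa\|u\|)\,\|u-v_j\|. \qquad\square$$

Second, the endpoints of $\Omega$ need not be dyadic. For an arbitrary bounded interval, let $\Lambda_j$ index all hat functions that are not identically zero on $\Omega$, and normalize the bounds to $\pm1$. The constraints (4.2) then read $|c_{j,k}|\le2^{-j/2}$, so $C_j\subset C$ and (M2) holds. The proof of Lemma 6 is unchanged, and (1.2) still gives $u_i\in C\cap V_i$ with $u_i\to u$. For fixed $i$ and $\varepsilon\in(0,1)$, the spline $(1-\varepsilon)u_i$ extends to a spline on $\mathbb R$ of modulus less than $1$ near $\overline\Omega$. It therefore lies in $C_j$ for all large $j$. Letting $i\to\infty$ and $\varepsilon\to0$ yields $\operatorname{dist}(u,C_j)\to0$, which is (M1).

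Third, the bounds need not be constant. For variable bounds, [4, Remark 12] verifies (M2), and we can now add (M1). Write $\widetilde P_jf:=\sum_k\langle f,\widetilde N_{j,k}\rangle N_{j,k}$.

**Proposition 9.** *Let $s$ and $\Omega$ be as in Theorem 7. Let $\xi_0,\xi_1$ be continuous on $\overline\Omega$ with $\xi_0<\xi_1$ at every point of $\overline\Omega$, and assume that $\widetilde P_j\xi_i\to\xi_i$ uniformly for $i=0,1$. Then the sets (4.2) converge to (4.1) in the sense of Mosco in $H^s(\Omega)$.*

*Proof.* Comparing nodal values gives $C_j=\{v\in V_j\mid\widetilde P_j\xi_0\le v\le\widetilde P_j\xi_1\}$. Hence (M2) follows as in Theorem 2.

By uniform continuity of the bounds, there are $w\in\bigcup_jV_j$ and $\delta>0$ with $\xi_0+\delta\le w\le\xi_1-\delta$. Given $u\in C$, let $v_j$ be its orthogonal projection onto $V_j$ in $H^s(\Omega)$, and set

$$t_j:=\delta^{-1}\Big(\|u-v_j\|_\infty+\max_{i=0,1}\|\xi_i-\widetilde P_j\xi_i\|_\infty\Big),\qquad u_j:=(1-t_j)v_j+t_jw .$$

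Then $t_j\to0$ and $u_j\to u$ in $H^s(\Omega)$. For large $j$ we have $u_j\in V_j$ and $t_j\le1$, so

$$u_j\ge\xi_0-\|u-v_j\|_\infty+t_j\delta\ge\widetilde P_j\xi_0 .$$

In the same way, $u_j\le\widetilde P_j\xi_1$. Thus $u_j\in C_j$. $\square$

The uniform convergence assumption holds for all continuous bounds if, for some constant $c$, each $\widetilde N_{j,k}$ is supported within distance $c2^{-j}$ of $x_{j,k}$ and $\|\widetilde N_{j,k}\|_{L^1}\le c2^{-j/2}$. Indeed, for continuous $f$ the nodal errors

$$(\widetilde P_jf-f)(x_{j,k})=2^{j/2}\langle f-f(x_{j,k}),\widetilde N_{j,k}\rangle$$

then tend to zero uniformly in $k$, and $\widetilde P_jf$ is affine between the nodes.

## 5 Conclusion

The Haar theorem of [4] follows from the fact that cell averaging preserves order and converges strongly. The B-spline theorem follows from the injectivity of the Fourier transform, the embedding (2.1), and the rescaling (1.2). One argument covers the whole range $1/2<s<3/2$: the lower limit makes the supremum norm continuous, and the upper limit places the hat function in the space. Jackson inequalities remain useful for explicit rates, by way of Corollary 8, but convergence does not require them.
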